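# The Secure K-Receiver Broadcast Channel With One-Sided Receiver Side Information: Solved for Deterministic Receivers, as Hard as Index Coding With Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers private messages sent over a $K$-receiver memoryless broadcast channel whose receiver side information is one-sided, that is, acyclic. The eavesdroppers are passive and have no side information. For deterministic receivers and arbitrary noisy eavesdroppers, we determine the capacity region under individual secrecy, joint secrecy, or secrecy of any prescribed message subsets. The same bounds are within a constant gap for multi-antenna Gaussian channels. We then turn to the binary erasure channel, under joint secrecy against an eavesdropper weaker than every receiver. If the receivers have two distinct erasure probabilities, the capacity region is an explicit polytope. If they have three, the problem contains every index coding problem, including the cyclic ones, even when the eavesdropper is absent. By a theorem of Yashfe, membership in the capacity region is then undecidable.

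## I. Introduction

### A. Background

A receiver of a broadcast often holds messages that were meant for other receivers. This side information can remove interference, and it can also serve as a secret key. Secure broadcasting goes back to Csiszár and Körner [1]. Individual secrecy, which hides each message separately, was studied for two receivers without side information in [2], and with complementary side information in [3], [4].

Tan, Ong and Asadi [5] asked what is gained when the side information is one-sided. They found the individual secrecy capacity region for two receivers when all three outputs are deterministic and physically degraded. They observed that side information helps only at the weaker receiver, and left joint secrecy and a general converse open.

Other results for two deterministic receivers cover joint secrecy without side information [6], and side information without secrecy [7]. Three-receiver Gaussian channels with side information were studied in [8], [9], and [10] shows that index coding can be needed on such channels.

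For $K$ receivers, one-sidedness means that the relation "knows the message of" has no cycle. On a common noiseless link this is the trivial case of index coding, since acyclic side information is useless there [11]. With cycles, index coding can simulate general network coding [12], whose exact solvability is undecidable [13]. It is therefore natural to hope that the results of [5] extend to all one-sided configurations, at least on degraded channels. We show that they do extend for deterministic receivers, and that erasure noise brings back the full difficulty of index coding.

### B. Contributions

We give inner and outer bounds for any number of receivers and any one-sided side information (Theorem 1). They coincide for deterministic receivers, with no degradedness assumption (Theorem 2). For Gaussian channels, their gap is independent of the power and the channel matrices (Theorem 3).

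For binary erasure channels under joint secrecy against a weaker eavesdropper, we find a sharp threshold. Two erasure probabilities among the receivers give an explicit capacity region (Theorem 4). Our main result, Theorem 5, concerns three erasure probabilities. It turns any index coding problem with $N$ messages into a one-sided problem with $3N+3$ receivers, such that a specified rate tuple is achievable exactly when the index coding rates are. It also holds without secrecy, and under individual secrecy against a sufficiently weak eavesdropper. Undecidability (Theorem 6) follows using the preprint [14], on which no other result here depends.

Several tools are borrowed. The inner bound combines random binning as in [15] with the cut argument of random network coding [16], and chooses its auxiliary variables as in [17]. The erasure converses use EXIT functions [18]. The proof of Theorem 6 adapts reductions from [19]–[21].

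### C. Paper Organization

Section II defines the model. Section III describes the coding scheme and the general bounds. Section IV gives the capacity results, and Section V treats three erasure probabilities. Section VI concludes. The longer proofs are in the appendices.

## II. System Model

Logarithms are binary, $[a:b]=\{a,\dots,b\}$, and $[x]^+=\max\{x,0\}$. For an index set $\mathcal T$, we write $M_{\mathcal T}=(M_k)_{k\in\mathcal T}$ and $R(\mathcal T)=\sum_{k\in\mathcal T}R_k$. Rounding to integers is ignored.

The channel $p(y_1,\dots,y_K,z_1,\dots,z_J|x)$ is memoryless and has no feedback. Its alphabets are finite, except in Theorem 3. The messages $M=(M_1,\dots,M_K)$ are independent and uniform. Receiver $k$ requests $M_k$ and knows $M_{\mathcal O_k}$. The side information is *one-sided* if the receivers can be numbered so that
$$\mathcal O_k\subseteq[1:k-1]\quad\text{for all }k,$$
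which we assume throughout. The numbering is unrelated to channel strength. For $\mathcal T\subseteq[1:K]$, let
$$\partial\mathcal T=\Big(\bigcup_{k\in\mathcal T}\mathcal O_k\Big)\setminus\mathcal T .$$

*Definition 1:* A code of length $n$ has a stochastic encoder that maps $M$ to $X^n$, and decoders $\hat M_k=g_k(Y_k^n,M_{\mathcal O_k})$. Given sets $\mathcal A_1,\dots,\mathcal A_J\subseteq[1:K]$, a tuple $R$ is achievable if some sequence of codes has rates tending to $R$, error probabilities tending to zero, and
$$I(M_{\mathcal A_j};Z_j^n)=o(n),\qquad j\in[1:J].\tag{1}$$
The capacity region $\mathcal C$ is the set of achievable tuples. It is closed.

*Individual secrecy* is the case $J=K$, $\mathcal A_j=\{j\}$, $Z_j=Z$. *Joint secrecy* is the case $J=1$, $\mathcal A_1=[1:K]$. Our converses assume only (1), while our codes make the leakage itself vanish.

Only the marginal channels matter, so we take the outputs to be conditionally independent given $X$. We also put $\mathcal A_0=[1:K]$ and let $Z_0$ be a constant.

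## III. Coding Scheme for K Receivers With One-Sided Receiver Side Information

The scheme starts from an i.i.d. input $X^n$. The transmitter simulates a private copy $U_k^n$ of each receiver's output, and the messages are defined in order by
$$M_k=\phi_k(U_k^n,M_{\mathcal O_k}),\tag{2}$$
where the $\phi_k$ are random maps. The encoder runs this experiment backwards, drawing $X^n$ conditionally on the messages and on fixed syndromes of the $U_k^n$. Receiver $k$ recovers $U_k^n$ from its output and the syndrome, and evaluates (2). In this way, randomness hidden from an eavesdropper passes from message to message along the side information.

For nonnegative set functions $b=(b_0,\dots,b_J)$, let $\mathcal R(b)$ be the set of $R\in\mathbb R_+^K$ such that
$$R(\mathcal A_j\cap\mathcal T)\le b_j(\mathcal T)+R(\partial\mathcal T\setminus\mathcal A_j)\tag{3}$$
for all $j\in[0:J]$ and $\mathcal T\subseteq[1:K]$.

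**Theorem 1.** For an input distribution $p(x)$, put
$$b_j(\mathcal T)=I(X;Y_{\mathcal T}|Z_j),\qquad \Delta=\sum_{k=1}^K I(X;U_k|Y_k),$$
where the $U_k$ are copies of the $Y_k$, drawn independently given $X$. Under one-sided side information,
$$\bigcup_{p(x)}\mathcal R([b-\Delta]^+)\subseteq\mathcal C\subseteq\bigcup_{p(x)}\mathcal R(b).$$

*Proof:* See Appendix A. ∎

## IV. Capacity Region in Some Special Cases

**Theorem 2.** Suppose that $Y_1,\dots,Y_K$ are functions of $X$ and the side information is one-sided. For arbitrary eavesdropper channels, $\mathcal C$ consists of the tuples $R\in\mathbb R_+^K$ such that, for some $p(x)$,
$$R(\mathcal T)\le H(Y_{\mathcal T}),\qquad R(\mathcal A_j\cap\mathcal T)\le H(Y_{\mathcal T}|Z_j)+R(\partial\mathcal T\setminus\mathcal A_j)$$
for all $\mathcal T\subseteq[1:K]$ and $j\in[1:J]$.

*Proof:* Here $U_k=Y_k$, so $\Delta=0$ in Theorem 1. ∎

*Remark 1:* Under joint secrecy the constraints become $R(\mathcal T)\le H(Y_{\mathcal T}|Z)$. One-sided side information is therefore useless for deterministic receivers under that criterion. Under individual secrecy, the secrecy constraints are
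$$R_k\le\min_{\mathcal T\ni k}\{H(Y_{\mathcal T}|Z)+R(\partial\mathcal T)\}.$$
Side information thus replaces the wiretap bound $H(Y_k|Z)$ by a minimum cut. Theorems 2 and 3 of [5] are the degraded cases with $K=2$ and deterministic $Z$.

**Theorem 3.** Consider real vector channels $Y_k=H_kX+N_k$ and $Z_j=H_j'X+N_j'$, with standard Gaussian noise, power constraint $P$, and one-sided side information. Let $\nu$ be the total number of antennas at the legitimate receivers. With $b$ evaluated at $X\sim\mathcal N(0,\Sigma)$,
$$\bigcup_{\operatorname{tr}\Sigma\le P}\mathcal R([b-\nu/2]^+)\subseteq\mathcal C\subseteq\bigcup_{\operatorname{tr}\Sigma\le P}\mathcal R(b).$$
For every $R$ in the outer bound, the rates $[R_k-2^{k-2}\nu]^+$ are achievable. Under joint secrecy, so are the rates $[R_k-\nu/2]^+$.

*Proof:* See the end of Appendix A. ∎

In the rest of the main text the input is binary and every output is an erasure channel. An output has *level* $q$ if it equals $X$ with probability $q$ and is erased otherwise. These channels are stochastically degraded. An eavesdropper of level zero is the same as no eavesdropper.

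We use the soft covering lemma [22] in the following form. If a codeword is selected uniformly from an i.i.d. uniform binary codebook of rate above $q$, then the level-$q$ output is exponentially close, in expected total variation, to the output of a uniform input.

**Theorem 4.** Let $0\le q_0<q_1<q_2\le1$. Suppose that every receiver has level $q_1$ or $q_2$, the side information is one-sided, and joint secrecy is required against level $q_0$. Then $\mathcal C$ consists of the tuples $R\in\mathbb R_+^K$ such that
$$\frac{R(\mathcal T)}{q_1-q_0}+\frac{R([1:K]\setminus(\mathcal T\cup\partial\mathcal T))}{q_2-q_0}\le1\tag{4}$$
for every set $\mathcal T$ of level-$q_1$ receivers, including the empty set.

*Proof:* The converse is in Appendix B. For achievability, we may assume that all inequalities are strict. Give each level-$q_1$ receiver $k$ a slot of length $n\tau_k$, with $\tau_k$ slightly above $R_k/(q_1-q_0)$. The remaining time is slot 0.

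Slot $k$ carries a random codeword indexed by $(M_k,M_{\mathcal O_k})$, and slot 0 carries one indexed by $M$. Every codeword also has an independent dummy index, of rate $q_0+\epsilon$ per symbol of its slot. Soft covering gives joint secrecy. For small $\epsilon$, each level-$q_1$ receiver can decode its own slot.

A level-$q_2$ receiver decodes all of $M$. Consider a candidate that is wrong exactly on a nonempty set $\mathcal B$. Let $\mathcal T$ consist of the level-$q_1$ receivers $k$ for which $\{k\}\cup\mathcal O_k$ misses $\mathcal B$. The candidate has independent codewords in all slots outside $\mathcal T$. For typical erasure counts, it therefore fits the output with probability at most
$$2^{-n(1-\tau(\mathcal T))(q_2-q_0-2\epsilon)}.$$
There are at most $2^{nR(\mathcal B)}$ such candidates, and $\mathcal B$ is disjoint from $\mathcal T\cup\partial\mathcal T$. By (4), the union bound vanishes. ∎

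## V. The Erasure Broadcast Channel With Three Levels

An *index coding problem* has independent uniform messages $S_1,\dots,S_N$ and arbitrary sets $\mathcal N_a\subseteq[1:N]\setminus\{a\}$. Cycles are allowed. A codeword $C$ is broadcast noiselessly, and receiver $a$ must recover $S_a$ from $(C,S_{\mathcal N_a})$.

A tuple $(r_1,\dots,r_N;\ell)$ is *feasible* if this can be done with vanishing error probability when $S_a$ has $nr_a+o(n)$ bits and $C$ has $n\ell+o(n)$ bits. The feasible tuples form a closed cone.

Fix levels $0\le q_0<q_1<q_2<q_3\le1$, and put $d_i=q_i-q_{i-1}$. Let $\tau_0,\dots,\tau_N$ be positive with sum one. From the index coding problem we build the following broadcast problem, with one receiver for each message.

| Message | Level | Side information | Rate |
|---|---|---|---|
| $S_a$, $a\in[0:N]$ | $q_3$ | none | $d_3\tau_a$ |
| $B_a$, $a\in[0:N]$ | $q_2$ | $S_a$ | $d_2\tau_a$ |
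| $W_0$ | $q_1$ | $B_0,S_0,S_1,\dots,S_N$ | $d_1\tau_0$ |
| $W_a$, $a\in[1:N]$ | $q_1$ | $W_0,B_0,S_0,B_a,S_{\mathcal N_a}$ | $d_1\tau_a$ |

Each receiver knows only messages from earlier rows. The side information is thus one-sided for every choice of the sets $\mathcal N_a$. We write $\mathbf S,\mathbf B,\mathbf W$ for the three families of messages, including index 0.

**Theorem 5.**

1) The rates in the table are achievable under joint secrecy against level $q_0$ if and only if
$$(d_3\tau_1,\dots,d_3\tau_N;\ d_1\tau_0)\tag{5}$$
is feasible for the index coding problem.

2) With the rates computed for $q_0=0$, the same equivalence holds under individual secrecy against any level below $\min\{q_1,q_2-q_1\}$.

Every positive tuple $(r_1,\dots,r_N;\ell)$ is a multiple of some tuple (5). The capacity region of this one-sided problem therefore determines that of the index coding problem.

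*Proof:* The converse of part 1 is in Appendix C. Its case $q_0=0$ imposes no secrecy, so it also gives the converse of part 2.

For achievability, scale all rates by $1-\epsilon$, and let $C$ be an index codeword for $(S_1,\dots,S_N)$ with the same length as $W_0$. Put
$$\tilde W_0=W_0\oplus C,\qquad \tilde W_a=W_a\quad(a\ge1).$$
Slot $a$ has length $n\tau_a$. It carries a random codeword indexed by $(S_a,B_a,\tilde W_a)$ and by a dummy index of rate $q_0+\epsilon d_1/2$ per symbol. Soft covering gives joint secrecy.

Slot $a$ can be decoded at level $q_3$, at level $q_2$ given $S_a$, and at level $q_1$ given $(S_a,B_a)$. This serves the receivers of $S_a$ and $B_a$, and every level-$q_1$ receiver obtains $\tilde W_0$. The receiver of $W_0$ computes $C$ and removes it. For $a\ge1$, the receiver of $W_a$ removes $W_0$ to obtain $C$. It then recovers $S_a$ with the index decoder, and decodes slot $a$.

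For part 2, omit the dummy indices. Given $(\mathbf S,\mathbf W)$, the messages $\mathbf B$ randomize every slot at rate $(1-\epsilon)(q_2-q_1)$. Given $(\mathbf S,\mathbf B)$, the messages $\mathbf W$ do so at rate $(1-\epsilon)q_1$. For small $\epsilon$, soft covering hides each of these two pairs, and hence each single message. ∎

*Remark 2:* The receiver of $W_a$ never requests $S_a$. The converse shows that at these rates, every code nevertheless reveals all but $o(n)$ bits of $S_a$ to it. These forced requests close the cycles that the side information lacks. By Theorem 4, two receiver levels do not suffice to reproduce index coding under joint secrecy.

**Theorem 6.** Consider binary erasure broadcast channels with levels in $\{1/3,2/3,1\}$, private messages, and one-sided side information. No algorithm decides, given the receivers' levels, their side information and a rational tuple $R$, whether $R\in\mathcal C$. This holds without an eavesdropper, and under individual secrecy against any fixed level below $1/3$.

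*Proof:* Appendix D deduces this from Theorem 5 and the theorem of [14] stated there. ∎

## VI. Conclusion

With one-sided side information and deterministic receivers, the secrecy capacity region is given by cut constraints for any number of receivers. The same constraints describe Gaussian channels to within a constant. An exact description for all degraded noisy channels would have to solve index coding, and three receiver levels on a binary erasure channel already cause this. We have not settled whether scalar Gaussian channels contain index coding in the same exact sense, or treated eavesdroppers with side information.

## Appendix A

This appendix proves Theorems 1 and 3.

**Outer bound.** Fix $j$ and $\mathcal T$, and drop the index $j$. Since the side information is acyclic, $M_{\mathcal T}$ can be decoded in order from $(Y_{\mathcal T}^n,M_{\partial\mathcal T})$. By (1) and Fano's inequality,
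$$\begin{aligned}
nR(\mathcal A\cap\mathcal T)&\le H(M_{\mathcal A\cap\mathcal T}|M_{\mathcal A\setminus\mathcal T},Z^n)+o(n)\\
&\le I(M_{\mathcal A\cap\mathcal T};Y_{\mathcal T}^n,M_{\partial\mathcal T\setminus\mathcal A}|M_{\mathcal A\setminus\mathcal T},Z^n)+o(n)\\
&\le I(X^n;Y_{\mathcal T}^n|Z^n)+nR(\partial\mathcal T\setminus\mathcal A)+o(n).
\end{aligned}$$
By memorylessness and the concavity of $I(X;Y_{\mathcal T}|Z)$ in $p(x)$, the first term is at most $nI(X;Y_{\mathcal T}|Z)$ at the time-averaged input distribution. That distribution is the same for all $j$ and $\mathcal T$. Passing to a convergent subsequence gives (3).

The inner bound needs two lemmas.

**Lemma 1.** Let each $b_j$ be nondecreasing, let $R\in\mathcal R(b)$, and let $\eta>0$. Put $R_k'=[R_k-2^{k-1}\eta]^+$. Whenever $R'(\mathcal A_j\cap\mathcal T)>0$,
$$R'(\mathcal A_j\cap\mathcal T)+\eta\le b_j(\mathcal T)+R'(\partial\mathcal T\setminus\mathcal A_j).$$

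*Proof:* Let $k$ be the largest element of $\mathcal A_j\cap\mathcal T$ with $R_k'>0$, and let $\mathcal T'=\mathcal T\cap[1:k]$. Then $\partial\mathcal T'\subseteq\partial\mathcal T\cap[1:k-1]$. In (3) for $\mathcal T'$, replacing $R$ by $R'$ lowers the left side by at least $2^{k-1}\eta$ and the right side by at most $(2^{k-1}-1)\eta$. Replacing $\mathcal T'$ by $\mathcal T$ then preserves the left side and does not lower the right side. ∎

**Lemma 2.** Let $((U_v)_v,Z)$ be drawn i.i.d. $n$ times. Here $v$ ranges over the nodes of a finite acyclic graph with parent sets $\mathcal O_v$, and each $U_v$ has a finite alphabet. Put $M_v=\phi_v(U_v^n,M_{\mathcal O_v})$, where the $\phi_v$ are independent uniformly random maps into $[1:2^{nr_v}]$. Suppose that
$$r(\mathcal A\cap\mathcal T)<H(U_{\mathcal T}|Z)+r(\partial\mathcal T\setminus\mathcal A)\tag{6}$$
for every $\mathcal T$ that meets $\mathcal A$. Then, in expected total variation, $M_{\mathcal A}$ is exponentially close to being uniform and independent of $Z^n$.

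*Proof:* Evaluate the maps on two source realizations $u,u'$. Let $\mathcal T$ be the random set of nodes at which the two arguments of $\phi_v$ agree. Reveal the maps in order. At a node outside $\mathcal T$, the two outputs agree with conditional probability $2^{-nr_v}$.

It follows that the values of $M_{\mathcal A}$ agree while $\mathcal T$ misses $\mathcal A$ with probability at most $2^{-nr(\mathcal A)}$. Agreement with a specified $\mathcal T$ requires $u_{\mathcal T}=u'_{\mathcal T}$, together with agreement at every node of $(\mathcal A\cup\partial\mathcal T)\setminus\mathcal T$. The total probability of agreement is therefore at most
$$2^{-nr(\mathcal A)}\Big(1+\sum_{\mathcal T:\,\mathcal T\cap\mathcal A\ne\emptyset}\mathbf 1\{u_{\mathcal T}=u'_{\mathcal T}\}\,2^{n[r(\mathcal A\cap\mathcal T)-r(\partial\mathcal T\setminus\mathcal A)]}\Big).$$

Given $z^n$, discard every $u$ for which $p(u_{\mathcal T}|z^n)>2^{-n(H(U_{\mathcal T}|Z)-\epsilon)}$ for some $\mathcal T$. By Chernoff's bound, the expected discarded mass is exponentially small. Let $\tilde p$ be the image of the remaining measure under $M_{\mathcal A}$, and let $\mu$ be its mass. For small $\epsilon$, (6) gives
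$$\mathbb E\Big[2^{nr(\mathcal A)}\sum_m\tilde p(m)^2-\mu^2\Big]\le2^{-cn}$$
for some $c>0$ and all large $n$. By the Cauchy–Schwarz inequality, the expression in brackets bounds $\big(\sum_m|\tilde p(m)-\mu2^{-nr(\mathcal A)}|\big)^2$. ∎

**Codebook generation.** Take $R\in\mathcal R([b-\Delta]^+)$, form $R'$ by Lemma 1, and fix $0<\epsilon<\eta/K$. Draw the input, the copies $U_k$ and the outputs i.i.d. Define the messages by (2), at rates $R'_k$. Let $F_k$ be an independent random hash of $U_k^n$, of rate $\rho_k=H(U_k|Y_k)+\epsilon$, and write $F=(F_k)_k$.

**Analysis of secrecy.** Fix $j\in[0:J]$. The $U_k$ are independent given $X$, so
$$g(\mathcal T):=H(U_{\mathcal T}|Z_j)-\rho(\mathcal T)=I(X;U_{\mathcal T}|Z_j)-\sum_{k\in\mathcal T}I(X;U_k|Y_k)-\epsilon|\mathcal T|.$$
Let $\mathcal T^*$ be an inclusion-maximal minimizer of $g$. We apply Lemma 2 with observation $Z'=(Z_j,U_{\mathcal T^*})$, treating each $F_k$ as an isolated node. The target set consists of the positive-rate messages in $\mathcal A_j$ and the $F_k$ with $k\notin\mathcal T^*$.

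To check (6), take a node set that meets the target, with message nodes $\mathcal T$ and hash nodes $\mathcal B$. Then
$$H(U_{\mathcal T\cup\mathcal B}|Z')-\rho(\mathcal B\setminus\mathcal T^*)\ge\gamma:=g(\mathcal T\cup\mathcal B\cup\mathcal T^*)-g(\mathcal T^*).$$
It thus suffices to show that
$$R'(\mathcal A_j\cap\mathcal T)<\gamma+R'(\partial\mathcal T\setminus\mathcal A_j).$$
Since $\gamma\ge0$ and $g(\mathcal T^*)\le0$, we have $\gamma\ge[b_j(\mathcal T)-\Delta]^+-K\epsilon$. If the left side is positive, Lemma 1 gives the inequality. Otherwise $\mathcal B\not\subseteq\mathcal T^*$, and maximality gives $\gamma>0$.

The hashes $F_{\mathcal T^*}$ are functions of $Z'^n$. Hence $M_{\mathcal A_j}$ is exponentially close to being uniform and independent of $(F,Z_j^n)$.

**Encoding and decoding.** By the Slepian–Wolf theorem, receiver $k$ recovers $U_k^n$ from $(Y_k^n,F_k)$ with exponentially small error probability. It then computes $M_k$. Fix the maps and a value $F=f$ for which all these errors and distances are exponentially small conditionally on $F=f$.

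To send $m$, draw $X^n$ from its law given $M=m$ and $F=f$, arbitrarily if that event is null. By the case $j=0$, making $M$ exactly uniform changes the joint law by an exponentially small amount. The messages have $O(n)$ bits, so continuity of entropy gives $I(M_{\mathcal A_j};Z_j^n)\to0$. Letting $\eta\to0$ proves Theorem 1. ∎

**Gaussian channels.** The outer bound carries over because, for a given second-moment matrix, a Gaussian input maximizes every $h(Y_{\mathcal T}|Z_j)$. For the inner bound,
$$I(X;U_k|Y_k)=\frac12\log\frac{\det(I+2H_k\Sigma H_k^{\mathsf T})}{\det(I+H_k\Sigma H_k^{\mathsf T})},$$
so $\Delta\le\nu/2$.

The proof above needs finite alphabets only for the $U_k$. Quantizing them does not increase $\Delta$, and $I(X;U_{\mathcal T}|Z_j)$ converges to $b_j(\mathcal T)$ as the quantizers are refined. After $\Sigma$ is slightly reduced, a power violation has exponentially small probability. We count it among the errors and send the zero word when it occurs. Lemma 1 absorbs these small losses.

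The first rate guarantee in Theorem 3 is Lemma 1 with $\eta=\nu/2$. The second holds because, under joint secrecy, no rates appear on the right side of (3). ∎

## Appendix B

This appendix sets up the erasure converses and proves that of Theorem 4.

Fix a sequence of codes that is reliable and jointly secret against level $q_0$. Let $\xi_1,\dots,\xi_n$ be i.i.d. uniform on $[0,1]$ and independent of $(M,X^n)$. Put
$$\mathcal D_t=\{i:\xi_i\le t\},\qquad Y(t)=(\mathcal D_t,X_{\mathcal D_t}).$$
Then $Y(t)$ is an output of level $t$. Define $Y^{\sim i}(t)$ in the same way from $\mathcal D_t\setminus\{i\}$. Here and in Steps 1–4 of Appendix C, entropies involving these outputs are conditioned on $\xi^n$. In particular, $Y(t)$ determines $Y(u)$ for $u\le t$.

Call $V$ *$u$-measurable* if it is a function of $M$, $X^n$ and $(\mathcal D_s)_{s\le u}$. For such $V$ and $t\ge u$, let
$$h_V(t)=\tfrac1nH(Y(t)|V).$$
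Each coordinate outside $\mathcal D_u$ joins $\mathcal D_t$ independently with probability $(t-u)/(1-u)$. Differentiating in this probability gives, for $t<1$,
$$h_V'(t)=\frac1n\sum_iH(X_i|V,Y^{\sim i}(t),\xi_i>u)=\frac{1}{n(1-t)}\sum_iH(X_i|V,Y(t)).\tag{7}$$
The first expression lies in $[0,1]$ and is nonincreasing in $t$. Thus $h_V$ is concave on $[u,1]$.

For a set $V$ of messages we may take $u=0$. Put $f_V(t)=h_V(t)-h_V(q_0)$, so that $0\le f_V(t)\le t-q_0$ for $t\ge q_0$. We write $\approx$ and $\lesssim$ for relations that hold up to $o(1)$.

Joint secrecy gives $h_V(q_0)\approx h_\emptyset(q_0)$ for every message set $V$. Therefore, for message sets $V\subseteq V'$,
$$f_V(t)-f_{V'}(t)\approx\tfrac1nI(V';Y(t)|V).\tag{8}$$
Suppose that the messages in $V'\setminus V$ have receivers of level at most $t$, whose side information lies in $V'$. By acyclicity they can be decoded in order from $(V,Y(t))$. Fano's inequality then gives
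$$f_V(t)-f_{V'}(t)\approx R(V'\setminus V).\tag{9}$$

*Converse of Theorem 4:* Let $V=M_{\mathcal T\cup\partial\mathcal T}$. By (9),
$$R(\mathcal T)\lesssim q_1-q_0-f_V(q_1),\qquad R([1:K]\setminus(\mathcal T\cup\partial\mathcal T))\lesssim f_V(q_2).$$
Concavity gives $f_V(q_2)/(q_2-q_0)\le f_V(q_1)/(q_1-q_0)$, and (4) follows. ∎

## Appendix C

This appendix proves the converse of Theorem 5. The first lemma extracts a common random variable from two observations that predict the input bits in the same way.

**Lemma 3.** For $i\in[1:n]$, let $X_i$ be binary, and let $V_i,V_i'$ be functions of $\Omega_i$. Suppose that both $\sum_iH(X_i|V_i)$ and $\sum_iH(X_i|V_i')$ are at most $\sum_iH(X_i|\Omega_i)+o(n)$. Then there are functions $L_i$ of $V_i$ such that
$$\sum_iH(L_i|V_i')=o(n),\qquad \sum_iH(X_i|L_i)\le\sum_iH(X_i|\Omega_i)+o(n).$$

*Proof:* Let $\pi_i$, $\pi_i'$ and $\bar\pi_i$ be the conditional probabilities of $X_i=1$ given $V_i$, $V_i'$ and $\Omega_i$. The difference $H(X_i|V_i)-H(X_i|\Omega_i)$ is the expected binary divergence $\mathbb E D(\bar\pi_i\|\pi_i)$, and similarly for $V_i'$. By the inequalities of Pinsker and Jensen, there is a positive sequence $\eta=\eta_n\to0$ such that
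$$\frac1n\sum_i\mathbb E|\pi_i-\pi_i'|\le\eta^2 .$$

Put $L_i=\lfloor\pi_i/\eta+\omega\rfloor$ and $L_i'=\lfloor\pi_i'/\eta+\omega\rfloor$. Averaging over $\omega\in[0,1]$ shows that some fixed $\omega$ gives $\frac1n\sum_i\Pr(L_i\ne L_i')\le\eta$. Let $H_2$ denote binary entropy. Fano's inequality gives
$$\frac1n\sum_iH(L_i|L_i')\le H_2(\eta)+\eta\log(2+1/\eta)\to0 .$$
Finally, $\Pr(X_i=1|L_i)=\mathbb E[\pi_i|L_i]$ is within $\eta$ of $\pi_i$. Hence $H(X_i|L_i)\le H(X_i|V_i)+H_2(\eta)$. ∎

The second lemma turns entropy conditions into an index code. It also applies when several receivers request the same message.

**Lemma 4.** For each $n$, let $S=(S_1,\dots,S_N)$ be independent uniform messages of $nr_a+o(n)$ bits. Suppose that a finite random variable $V$ satisfies $I(S;V)\le n\ell+o(n)$. Suppose also that $H(S_a|V,S_{\mathcal N})=o(n)$ for every receiver that requests $S_a$ and knows $S_{\mathcal N}$. Then $(r_1,\dots,r_N;\ell)$ is feasible.

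*Proof:* Fix $n$ and $\delta>0$, and take $k$ independent copies of $S$. By the covering lemma [23], the encoder can use $k(I(S;V)+\delta)$ bits to describe a sequence $v^k$ that is jointly typical with $S^k$, with probability tending to one.

Each receiver then has a list of at most $2^{k(H(S_a|V,S_{\mathcal N})+\delta)}$ typical candidates. The encoder knows every list and sends the position of the correct candidate in each. Let $k\to\infty$ and then $n\to\infty$. ∎

Now suppose that the rates in the table are achievable.

**Step 1: Some entropy profiles are affine.** The rates sum to $q_3-q_0$. Applying (9) with $V=\emptyset$, $V'=M$ and $t=q_3$ shows that $f_M\approx0$ on $[q_0,q_3]$. Consequently,
$$f_V(t)\approx R(M\setminus V)\quad\text{if all messages outside }V\text{ have level at most }t.\tag{10}$$

For $\mathcal I\subseteq[0:N]$ containing 0, put
$$Q_{\mathcal I}=(S_{\mathcal I},B_{\mathcal I}),\qquad E_{\mathcal I}=(\mathbf S,B_{\mathcal I},W_{\mathcal I}),\qquad\theta_{\mathcal I}=1-\tau(\mathcal I).$$
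Dropping the subscript $\mathcal I$ on $Q$, $E$ and $\theta$, we obtain from (8)–(10)
$$\begin{aligned}
f_Q(q_1)&\approx d_1, & f_Q(q_2)&\lesssim d_1+\theta d_2, & f_Q(q_3)&\approx d_1+\theta(d_2+d_3),\\
f_E(q_0)&=0, & f_E(q_1)&\lesssim\theta d_1, & f_E(q_2)&\approx\theta(d_1+d_2).
\end{aligned}$$
The first entry holds because $d_1\approx f_{\mathbf S,\mathbf B}(q_1)\lesssim f_Q(q_1)\le d_1$. The middle column follows from (9), by decoding $B_{\mathcal I}$ given $S_{\mathcal I}$, and $W_{\mathcal I}$ given $(\mathbf S,B_{\mathcal I})$. The last column is (10).

In each row, a concave function is within $o(1)$ of its chord at an interior point. It therefore converges to that chord, and its derivative converges at interior points:
$$h'_{Q_{\mathcal I}}(t)\to\theta_{\mathcal I}\quad(q_1<t<q_3),\qquad h'_{E_{\mathcal I}}(t)\to\theta_{\mathcal I}\quad(q_0<t<q_2).\tag{11}$$

Fix $t\in(q_1,q_2)$, where both limits hold. Let $u=u_n$ decrease to $q_0$ slowly enough that $h'_{E_{\{0\}}}(u)\to1-\tau_0$.

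**Step 2: A common layer.** Apply Lemma 3 with
$$V_i=(E_{\{0\}},Y^{\sim i}(u)),\qquad V_i'=(Q_{\{0\}},Y^{\sim i}(t)),\qquad\Omega_i=(V_i,V_i').$$
By (7) and (11), all three entropy sums equal $n(1-\tau_0)+o(n)$. We obtain $L=(L_i)_i$, a function of $(E_{\{0\}},Y(u))$, such that
$$H(L|S_0,B_0,Y(t))=o(n),\qquad\sum_iH(X_i|L_i)\le n(1-\tau_0)+o(n).\tag{12}$$
The pair $(X_i,L_i)$ is independent of $\xi_i$. Summing over the coordinates in $\mathcal D_{q_1}\setminus\mathcal D_u$ therefore gives
$$H(Y(q_1)|L,Y(u))\le nd_1(1-\tau_0)+o(n).\tag{13}$$

**Step 3: What a level-$q_1$ receiver can predict.** Fix $a\ge1$. From now on, $Q$, $E$ and $\theta$ refer to $\mathcal I=\{0,a\}$. Let $G$ be the side information of the receiver of $W_a$. Then $G$ contains $(S_0,B_0)$, and $E$ contains both $G$ and $Q$.

Neither $G$ nor $E_{\{0\}}$ contains $W_a$. Moreover,
$$I(M;Y(u))\le I(M;Y(q_0))+n(u-q_0)=o(n).$$
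Hence $H(W_a|G,L,Y(u))\ge nd_1\tau_a-o(n)$. Since $W_a$ can be decoded from $(G,Y(q_1))$,
$$I(W_a;Y(q_1)|G,L,Y(u))\ge nd_1\tau_a-o(n).$$

Put $V=(G,W_a,L,Y(u))$, which is $u$-measurable. Subtracting the last display from (13) gives $h_V(q_1)\lesssim d_1\theta$. Since $h_V(u)=0$, concavity yields
$$h_V'(t)\lesssim\theta.\tag{14}$$

**Step 4: The receiver of $W_a$ learns $S_a$.** Apply Lemma 3 again, using the same variables for every $i$:
$$V_i=(V,Y(t)),\qquad V_i'=(Q,Y(t)),\qquad\Omega_i=(E,Y(u),Y(t)).$$
By (7), (11) and (14), the last two entropy sums equal $n(1-t)\theta+o(n)$, and the first is at most this. We obtain a function $\tilde L$ of $(V,Y(t))$ such that
$$H(\tilde L|Q,Y(t))=o(n),\qquad\sum_iH(X_i|\tilde L)\le n(1-t)\theta+o(n).$$

The pair $(\tilde L,Y(t))$ is $t$-measurable. By (7) and concavity,
$$H(Y(q_3)|\tilde L,Y(t))\le n(q_3-t)\theta+o(n).$$
On the other hand, Step 1 gives
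$$H(Y(q_3)|\tilde L,Y(t),Q)\ge H(Y(q_3)|Y(t),Q)-o(n)=n(q_3-t)\theta-o(n).$$
Thus $I(Q;Y(q_3)|\tilde L,Y(t))=o(n)$. All messages can be decoded from $Y(q_3)$, so $H(Q|\tilde L,Y(t))=o(n)$. Since $Q$ contains $S_a$, we conclude with (12) that
$$H(S_a|G,Y(t))\le H(W_a|G,Y(t))+H(L|G,Y(t))+H(Q|V,Y(t))=o(n).\tag{15}$$

**Step 5: The index code.** Let $S=(S_1,\dots,S_N)$ and $V^*=(Y(t),W_0,S_0,\mathbf B)$. By (8) and (10),
$$\begin{aligned}
\tfrac1nI(S;V^*)&\approx f_{W_0,S_0,\mathbf B}(t)-f_{W_0,\mathbf S,\mathbf B}(t)\\
&\lesssim(t-q_0)-d_1(1-\tau_0)=d_1\tau_0+(t-q_1).
\end{aligned}$$
By (15), $H(S_a|V^*,S_{\mathcal N_a})=o(n)$ for every $a$. Conditioning on $\xi^n$ makes no difference in these two statements, because $V^*$ contains $\mathcal D_t$.

Lemma 4 shows that (5) is feasible once its last entry is increased by $t-q_1$. Letting $t\downarrow q_1$ completes the proof. ∎

## Appendix D

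This appendix proves Theorem 6.

A vector $(h(\mathcal I))_{\emptyset\ne\mathcal I\subseteq[1:m]}$ is *almost entropic* if it is a limit of entropy vectors $(H(V_{\mathcal I}))_{\mathcal I}$ of finite random variables. These vectors form a closed convex cone [24]. We use the following result.

*Theorem (Yashfe [14]):* No algorithm decides, given $m$ and an integer vector $h$, whether $h$ is almost entropic.

We may assume that $h$ is nonzero, nonnegative and monotone, since the other cases are immediate. Messages of rate zero are omitted below.

**Step 1: Index coding with repeated requests.** This step adapts [19], [20]. Take a message $S$ of rate $h([1:m])$. For each nonempty $\mathcal I$, take messages $F_{\mathcal I}$ and $F'_{\mathcal I}$ of rates $h(\mathcal I)$ and $h([1:m])-h(\mathcal I)$. Let $\ell$ be the total rate of all the $F_{\mathcal I}$ and $F'_{\mathcal I}$. The requests are:

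- each $F_{\mathcal I}$ and each $F'_{\mathcal I}$, given $S$;
- $F_{\{i\}}$ given $F_{\mathcal I}$, for $i\in\mathcal I$ and $|\mathcal I|\ge2$;
- $S$ given $(F_{\{i\}})_{i\in\mathcal I}$ and $F'_{\mathcal I}$, for each $\mathcal I$.

We claim that these rates are feasible exactly when $h$ is almost entropic.

Suppose first that $h$ is an entropy vector. Let $S=(v_1^n,\dots,v_m^n)$ be uniform on a joint type class whose type tends to the underlying distribution. Broadcast $F_{\mathcal I}$ plus the index of $v_{\mathcal I}^n$ in its type class. Also broadcast $F'_{\mathcal I}$ plus the index of $S$ among the sequences with that $v_{\mathcal I}^n$. The additions are modular. Every request is met at the stated rates. By closure, the same rates are feasible for almost entropic $h$.

Conversely, suppose that the rates are feasible, with codeword $C$. The first group of requests gives $H(C|S)\ge n\ell-o(n)$, so $I(S;C)=o(n)$. The other two groups give
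$$H(S|C)-H(F'_{\mathcal I})-o(n)\le H\big((F_{\{i\}})_{i\in\mathcal I}\,\big|\,C\big)\le H(F_{\mathcal I})+o(n).$$
Both ends equal $nh(\mathcal I)+o(n)$. A vector of conditional entropies is an average of entropy vectors, so $h$ is almost entropic.

**Step 2: Removing repeated requests.** This step uses the construction of [21]. Rename the messages of Step 1 as $S_a$, with rates $r_a\le\ell$, and suppose that $S_a$ is requested $\kappa_a$ times. Replace it by independent messages $S_{a,1},\dots,S_{a,\kappa_a}$ of rate $r_a$, called its copies. Add an auxiliary message $G_a$ of rate $\ell-r_a$.

The $j$th receiver of $S_a$ now requests $S_{a,j}$. It knows the other copies of $S_a$, all copies of the messages it knew before, and all auxiliary messages. A new receiver requests $G_a$, and knows everything except $G_a$ and the copies of $S_a$. Each message is now requested exactly once.

Given a code for the old problem, apply it to the sums $\sum_jS_{a,j}$. Add $\sum_a\psi_a(G_a)$ to the codeword, where the $\psi_a$ are independent random maps. The old receivers decode as before. For the receiver of $G_a$, the old codeword has at most $2^{nr_a+o(n)}$ possible values. Each wrong value of $G_a$ therefore fits with probability at most $2^{-n(\ell-r_a)+o(n)}$. The new rates are thus feasible.

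Conversely, take a code for the new problem and fix $a$. Let $V$ collect all messages other than the copies of $S_a$, and put $S_a'=(S_{a,2},\dots,S_{a,\kappa_a})$. Decodability of $G_a$ gives $H(C|V)\le nr_a+o(n)$. Decodability of $S_{a,1}$ then gives $I(S_a';C|V)=o(n)$.

Let $V_j$ be the part of $V$ known to the $j$th receiver of $S_a$. That receiver decodes one copy from the others, so
$$H(S_{a,1},S_a'|C,V_j)\le(\kappa_a-1)nr_a+o(n)\le H(S_a'|C,V_j)+o(n).$$
Hence $H(S_{a,1}|C,V_j,S_a')=o(n)$ for every $j$. Now apply Lemma 4 to the messages $(S_{a,1})_a$ and the variable consisting of $C$ and all remaining messages. Their mutual information is at most $H(C)$. The old rates are therefore feasible.

**Step 3: The broadcast problem.** From $h$ we have computed an index coding problem and positive integers $(r_1,\dots,r_N;\ell)$ that are feasible exactly when $h$ is almost entropic. Apply Theorem 5 with $(q_0,q_1,q_2,q_3)=(0,\frac13,\frac23,1)$ and
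$$(\tau_0,\dots,\tau_N)=\frac{(\ell,r_1,\dots,r_N)}{\ell+\sum_ar_a}.$$
The resulting rational rate tuple lies in $\mathcal C$ exactly when $h$ is almost entropic. Part 1 of that theorem covers the case without an eavesdropper, and part 2 covers individual secrecy. ∎
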